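# Basic Network Creation Games with Random Communication Interests

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the basic network creation game with interests of Cord-Landwehr, Hüllmann, Kling and Setzer (SAGT 2012), $n$ peers form a tree. Each peer swaps incident links to reduce its maximum distance to its neighbors in a fixed interest graph. For the worst interest graph, the price of anarchy is $\Theta(\sqrt n)$. We ask what it is for a *typical* interest graph, and which interest graphs admit expensive equilibria at all.

For a random $d$-regular interest graph with fixed $d\ge3$, we prove that the price of anarchy on trees is $\Theta(\log\log n)$ with probability tending to one. The worst private cost in an equilibrium is exponentially larger, namely $\Theta(\log n)$.

For every connected interest graph of diameter $\Delta$, we show that the worst private cost is $\Omega(\sqrt\Delta)$ and $\mathcal O(\Delta)$, and that both orders occur. Hence a class of connected interest graphs has bounded private costs in all tree equilibria if and only if it has bounded diameter. We also improve the known private cost bound $\mathcal O(M)$, where $M$ is the independence number of the interest graph, to the tight bound $\mathcal O(\sqrt M)$. This last result uses the simultaneous swaps that the original model allows.

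# 1 Introduction

Network creation games describe networks whose links are chosen by selfish participants. In the model of Fabrikant et al. [8], players buy links and pay for their distances to all other players. Alon et al. [1] removed the link price and let players only swap incident links. Cord-Landwehr et al. [7] added an *interest graph* to this swap game, so that each player cares only about its distances to its own communication partners. They showed that this has a large effect on trees. With complete interests all distances in an equilibrium are bounded, whereas suitable interests lead to a price of anarchy of order $\sqrt n$.

In their lower bound, the interests and the tree are designed together. The interests are derived from a long cycle, and the tree is fitted to this cycle node by node. In an application, however, the interests are given, and only the network results from selfish behavior. It is therefore natural to fix the interest graph and ask how bad its equilibria can be. Do expensive equilibria require specially arranged interests? Do they survive when every peer has a few random partners?

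We answer both questions. Every large connected interest graph of bounded degree has an equilibrium with an expensive peer. For random regular interests even the average cost can be unbounded, but it grows only doubly logarithmically.

## 1.1 Model & Notions

We use the MAX-version of the game in [7]. There is a set $V$ of $n$ players (nodes) and an undirected *interest graph* $H=(V,I)$ without isolated nodes. The set $I(v)$ of neighbors of $v$ in $H$ contains the *interests* of $v$. The *connection graph* is a tree $T$ on $V$, whose edges need not belong to $I$. We write $d_T$ and $d_H$ for the two distance functions. The *private cost* of a node and the *social cost* of the tree are
$$c(v):=\max_{u\in I(v)}d_T(v,u),\qquad c(T):=\sum_{v\in V}c(v).$$

A *swap* $v:[p\to p']$ replaces the edge $\{v,p\}$ by $\{v,p'\}$. As in [7], a player may perform several swaps at once, provided that the network stays connected. Thus $v$ chooses one neighbor in each component of $T-v$. The tree is a *MAX-equilibrium* if no player can lower its private cost in this way. Such a tree always exists [7, Lemma 2.11].

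For a fixed interest graph $H$ we study two quantities:

- $W(H)$ is the largest private cost in any MAX-equilibrium.
- The *price of anarchy* $\mathrm{PoA}(H)$ is the largest social cost of a MAX-equilibrium, divided by the smallest social cost of any tree.

The smallest social cost lies between $n$ and $2n$, as a star shows. So $\mathrm{PoA}(H)$ equals the worst average cost in an equilibrium up to a factor of two.

For $f:V\to\mathbb R$, let $f^+(v)$ and $f^-(v)$ be the maximum and the minimum of $f$ on $I(v)$. For $X\subseteq V$, let $e(X)$ be the number of edges of $H$ inside $X$. The length of a walk is its number of steps, and walks are *disjoint* if they share no node. An event holds *asymptotically almost surely* (a.a.s.) if its probability tends to one as $n\to\infty$.

When the degrees in $H$ are at most a fixed $d\ge3$, we put $b:=d-1$, take logarithms to base $b$, and let implicit constants depend on $d$. A ball of radius $r$ in such a graph has at most $3b^r$ nodes.

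## 1.2 Related Work

Alon et al. [1] proved that MAX-equilibrium trees have diameter at most 3 when the interests are complete. Cord-Landwehr et al. [7] proved that the maxima of $W(H)$ and $\mathrm{PoA}(H)$ over all interest graphs on $n$ nodes are $\Theta(\sqrt n)$. They also proved $W(H)=\mathcal O(M)$, where $M$ is the size of a maximum independent set of $H$. A longer account of the game is given in [6, Chapter 3]. We know of no sharper bound in terms of the interest graph, and of no result for random interests. Interests in the game with link prices were studied by Halevi and Mansour [9].

Our starting point is the T-configuration and MAX-arrangement technique of [7], of which Lemmas 2.2 and 2.3 are variants. These lemmas say that a node lies almost midway between two of its farthest interests. The exact form of this condition defines *discrete infinity-harmonic* maps. They were studied by Lazarus et al. [10] and Peres et al. [14] for real values, and by Naor and Sheffield [12] for values in a tree. From this area we borrow two ideas: following steepest edges, and confining a solution between two barriers. The step sizes in Section 3.3 depend on the function value, in analogy with the Aronsson equations in [3].

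Peled, Samotij and Yehudayoff [13] showed that a uniformly random Lipschitz function on a sufficiently good expander has range $\mathcal O(\log\log n)$. Our doubly logarithmic bound concerns a different quantity, the average slope of a worst-case map.

Sparsity estimates for small sets in random graphs are standard, see [2] and [11, Section 7]. We need one with the sharp leading constant and include its proof.

## 1.3 Our Contribution

Our main result is that a random $d$-regular interest graph, for fixed $d\ge3$, a.a.s. satisfies
$$\mathrm{PoA}(H)=\Theta(\log\log n)\qquad\text{and}\qquad W(H)=\Theta(\log n)$$
(Theorem 3.1). For these graphs, the bounds of [7] place both quantities only between $1$ and $\mathcal O(\sqrt n)$.

For every connected interest graph of diameter $\Delta$, we prove $W(H)\le2\Delta+4$ (Theorem 2.1) and $W(H)=\Omega(\sqrt\Delta)$ (Theorem 2.4). The lower bounds rest on a method for constructing equilibria when the interests are prescribed (Lemma 2.6).

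Finally, every interest graph with domination number $\gamma$ satisfies $W(H)\le3+\sqrt{18\gamma}$ (Theorem 4.1). Since $\gamma\le M\le n$, this contains the $\mathcal O(\sqrt n)$ bound of [7] and improves the $\mathcal O(M)$ bound to $\mathcal O(\sqrt M)$.

# 2 Maximum Distance Games with Given Interests

In this section we show that the diameter of a connected interest graph determines the worst private cost up to a square.

## 2.1 Private Cost Upper Bound

**Theorem 2.1** *If $H$ is connected and has diameter $\Delta$, then $W(H)\le2\Delta+4$, and every MAX-equilibrium has diameter $\mathcal O(\Delta^2)$.*

*Outline of the proof:* A node in an equilibrium has far interests in two directions. Following such interests from a node of cost $D$, we travel a distance of order $D^2$ in the tree. On the other hand, the tree has diameter at most $D\Delta$.

**Lemma 2.2 (Fork)** *Let $T$ be a MAX-equilibrium and $c(v)\ge2$. Then $v$ has a neighbor $p$ in $T$ and interests $x,y$ such that the paths in $T$ from $p$ to $x$ and from $p$ to $y$ avoid $v$, share no edge, and both have length at least $c(v)-2$.*

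**Proof.** Suppose not. Consider a component of $T-v$ that contains an interest $x$ with $d_T(v,x)=c(v)$, and let the path from $v$ to $x$ begin with $v,p,p'$. The swap $v:[p\to p']$ brings all interests behind the edge $\{p,p'\}$ closer by one. Every other interest $y$ in this component has $d_T(p,y)\le c(v)-3$ by assumption, so its new distance from $v$ is at most $c(v)-1$. Performing this swap in all such components at once lowers $c(v)$, a contradiction. □

**Lemma 2.3 (Escape)** *Let $T$ be a MAX-equilibrium and $o,v\in V$. Then there is $v'\in I(v)$ with*
$$d_T(o,v')\ge d_T(o,v)+c(v)-3\qquad\text{and}\qquad c(v')\ge c(v)-1.$$

**Proof.** If $c(v)=1$, any interest will do. Otherwise take $p,x,y$ from Lemma 2.2. For some $v'\in\{x,y\}$, the path from $p$ to $v'$ shares no edge with the path from $p$ to $o$. Then
$$d_T(o,v')=d_T(o,p)+d_T(p,v')\ge d_T(o,v)-1+c(v)-2.$$
Interests are mutual, so $c(v')\ge d_T(v,v')\ge c(v)-1$. □

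**Proof of Theorem 2.1.** Let $D$ be the largest private cost in a MAX-equilibrium $T$, attained at $o$. Clearly $\operatorname{diam}(T)\le D\Delta$. If $D\ge3$, we apply Lemma 2.3 repeatedly, starting with $v=o$. After $D-3$ steps we obtain
$$\operatorname{diam}(T)\ \ge\ \sum_{i=0}^{D-4}(D-i-3)\ =\ \frac{(D-2)(D-3)}2. \tag{1}$$
Hence $D-5<2\Delta$, and both claims follow. □

## 2.2 Existence of Expensive MAX-equilibria

**Theorem 2.4** *If $H$ is connected and has diameter $\Delta$, then $W(H)=\Omega(\sqrt\Delta)$. If in addition its degrees are at most a fixed $d\ge3$, then $W(H)=\Omega(\log n)$.*

*Outline of the proof:* We join a few well separated nodes into a path and attach the remaining nodes to it as leaves. The positions of the leaves come from rounding a real fixed point. Two barriers force the interests of each path node to be attached to that node.

**Definition 2.5 (Anchors and admissible functions)** *Let $H$ be connected and $L\ge2$. Nodes $s_1,\dots,s_L$ are* anchors *if $d_H(s_i,s_j)\ge7\sqrt{|i-j|}$ for all $i,j$. Put $q(0):=0$ and $q(r):=(r-1)(r-2)/2$ for integers $r\ge1$. The* barriers *are*
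$$g(v):=\max\Big\{1,\ \max_i\big(i-q(d_H(s_i,v))\big)\Big\},\qquad h(v):=\min\Big\{L,\ \min_i\big(i+q(d_H(s_i,v))\big)\Big\}.$$
*A function $f:V\to\mathbb R$ is* admissible *if for every $v$ there is a real number $\mu(v)$ such that*

*(a) $f(v)$ is the point of $[g(v),h(v)]$ closest to $\mu(v)$, and*

*(b) no integer lies strictly between $\mu(v)-f^-(v)$ and $f^+(v)-\mu(v)$.*

The intervals in (a) are nonempty. Indeed, for $i\ne j$, every node has distance $r\ge3.5\sqrt{|i-j|}$ from $s_i$ or from $s_j$, and then $q(r)\ge(r-2)^2/2\ge|i-j|$. This gives $g\le h$. Since $q(0)=q(1)=q(2)=0$, it also gives
$$g(v)=h(v)=i\qquad\text{whenever } d_H(s_i,v)\le2. \tag{2}$$

**Lemma 2.6 (Rounding)** *Let $f$ be admissible, and suppose that every node other than the anchors has at least two interests. Then there is a MAX-equilibrium with $c(v)\ge|f(u)-f(v)|-1$ for all $\{u,v\}\in I$.*

**Proof.** Let $F:=\lfloor f\rfloor$. The barriers are integral, so $g\le F\le h$. We first show that
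$$-1\le F^+(v)+F^-(v)-2F(v)\le1\qquad\text{for all }v. \tag{3}$$
The two numbers in (b) lie in a common interval $[k,k+1]$ with $k\in\mathbb Z$. Hence $\lfloor\mu(v)\rfloor-F^-(v)$ and $F^+(v)-\lfloor\mu(v)\rfloor$ both belong to $\{k,k+1\}$. This proves (3) if $F(v)=\lfloor\mu(v)\rfloor$.

Suppose that $F(v)>\lfloor\mu(v)\rfloor$. Then the upper bound in (3) still holds, and $F(v)=g(v)$ by (a). If $g(v)=1$ or $v$ is an anchor, then $F^-(v)\ge F(v)$, which gives the lower bound. Otherwise $g(v)=i-q(r)$ for some $i$ and $r=d_H(s_i,v)\ge1$. From $F\ge g$ we get $F^+(v)\ge i-q(r-1)$ and $F^-(v)\ge i-q(r+1)$. The lower bound now follows from $q(r+1)+q(r-1)-2q(r)\le1$. The case $F(v)<\lfloor\mu(v)\rfloor$ is symmetric.

Let $T$ consist of the path $s_1,\dots,s_L$ and an edge $\{v,s_{F(v)}\}$ for every other node $v$. Then $d_T(u,v)\ge|F(u)-F(v)|$, which gives the cost bound. It remains to check that no node can improve.

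By (2), every anchor has cost 1. Also by (2), a leaf that is interested in an anchor has cost at most 2, and a leaf with two or more interests cannot do better.

Let $v$ be any other node. All its interests are non-anchors. Put $r:=F^+(v)-F^-(v)$. By (3), we have $c(v)=2+\lceil r/2\rceil$. Two distinct interests of $v$ are at distance $r+2$ in $T$. So wherever $v$ attaches, its cost is at least $1+\lceil(r+2)/2\rceil=c(v)$. □

**Proof of Theorem 2.4.** We claim that any anchors satisfy
$$W(H)\ \ge\ \frac{L-1}{d_H(s_1,s_L)}-1. \tag{4}$$
Repeatedly delete non-anchors that have exactly one remaining interest. This preserves connectivity and the distances between the remaining nodes. On the remaining graph, map a function $f$ with values in $[1,L]$ to the function whose value at $v$ is the point of $[g(v),h(v)]$ closest to $(f^+(v)+f^-(v))/2$. By Brouwer's theorem this map has a fixed point, which is admissible. It has $f(s_1)=1$ and $f(s_L)=L$, so Lemma 2.6 gives an equilibrium with a private cost as in (4).

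Now restore the deleted nodes in reverse order, attaching each node $x$ to its unique present interest $v$. Then $c(x)=1$ and no other cost changes. The node $v$ gains no new option. For any other node, attaching to $x$ is no better than attaching to $v$. So the tree remains an equilibrium, and (4) holds.

For the first statement we may assume $\Delta\ge28$. Take a shortest path $x_0,\dots,x_\Delta$ in $H$, and put $L:=\lfloor\Delta/14\rfloor$ and $p:=\lceil7\sqrt L\rceil$. The nodes $s_L:=x_0$ and $s_i:=x_{p+7(i-1)}$ for $i<L$ are anchors, and (4) gives $W(H)=\Omega(\sqrt L)$.

For the second statement let $n$ be large, $R:=\lfloor\frac12\log n\rfloor$ and $L:=\lfloor R^2/10^4\rfloor$. Balls of radius $R$ have at most $3\sqrt n$ nodes. So we can choose $s_1,s_L$ at distance exactly $R$, and then greedily choose the other $s_i$ such that all pairwise distances are at least $R$. These nodes are anchors, and (4) gives $W(H)=\Omega(R)$. □

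**Corollary 2.7** *On a class of connected interest graphs, $W$ is bounded if and only if the diameter is bounded.*

Neither dependence on $\Delta$ can be improved. Cycles have $W=\mathcal O(\sqrt\Delta)$ by (1). Bounded-degree graphs of logarithmic diameter have $W=\Omega(\Delta)$ by Theorem 2.4.

# 3 The Price of Anarchy for Random Interests

**Theorem 3.1** *Fix $d\ge3$, and let $H$ be a uniformly random $d$-regular graph on $n$ nodes, with $dn$ even. Then a.a.s. $\mathrm{PoA}(H)=\Theta(\log\log n)$ and $W(H)=\Theta(\log n)$.*

We measure sizes of node sets on the scale
$$N(m):=n\,b^{-m}.$$

*Outline of the proof:* Let $w(m)$ be the largest tree distance reached by $N(m)$ disjoint pairs of nodes. Sets of size $N(m)$ are joined in $H$ by paths of length about $m$, so private costs of about $w(m)/m$ occur on these paths. Extending the paths at both ends by Lemma 2.3 gains about $2w(m)/m$ per step and divides their number by at most $b$. Informally,
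$$w'(m)\ \ge\ \frac{2w(m)}m-\mathcal O(m).$$
The error term arises because costs may drop by one from each node to the next. Thus $w(m)/m^2$ grows by at most an additive constant when $m$ is halved. By Theorem 2.1 it is bounded for $m$ of order $\log n$, so it is $\mathcal O(\log\log n)$ for constant $m$. For the lower bound, we construct an equilibrium that gains such a constant at every halving.

Both arguments need the coefficient 2 exactly, so we begin with precise estimates for $H$. Throughout, $n$ is sufficiently large. We call $m$ or $k$ *large* if it exceeds a constant that depends only on $d$. This constant may increase from one statement to the next.

## 3.1 Properties of Random Regular Interest Graphs

We use two known facts.

- In the *pairing model*, every node has $d$ points and all points are matched uniformly at random. A property that holds a.a.s. for the resulting multigraph also holds a.a.s. for $H$ [4].
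- There is $\iota=\iota(d)>0$ such that a.a.s. at least $\iota|X|$ edges of $H$ leave every set $X$ with $|X|\le n/2$ [5]. We call this property *expansion*. It implies that $H$ is connected and has diameter $\mathcal O(\log n)$.

**Lemma 3.2 (Sparsity)** *In the pairing model, a.a.s. every large real $m$ and every set $X$ with $|X|\le N(m)$ satisfy*
$$e(X)-|X|\ \le\ \frac{|X|}{m-4\log m}.$$

**Proof.** Deleting a node of degree at most one in $H[X]$ does not decrease $e(X)-|X|$, and $m-4\log m$ is increasing for large $m$. So it suffices to exclude subgraphs of minimum degree at least two with $s\ge1$ nodes and $a=s+t$ edges, where $m:=\log(n/s)$ is large and $s\le t(m-4\log m)$.

To specify such a subgraph, choose its nodes, two points at each of them, $2t$ further points, and a pairing of these $2a$ points. There are at most $2^aa!\le2^as!\,a^t$ pairings. Put $\delta:=s/n=b^{-m}$, and note that $2a\le ds$. The expected number of subgraphs is at most
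$$\frac{n^s}{s!}\Big(\frac{db}2\Big)^s\binom{ds}{2t}\frac{2^as!\,a^t}{(dn-2a)^a}\ \le\ b^s\delta^t\Big(\frac{\mathrm e\,ds}{2t}\Big)^{2t}\mathrm e^{d\delta s}\ \le\ m^{-4t}(2d^2m^2)^t\,2^t=\Big(\frac{4d^2}{m^2}\Big)^t.$$
For each $t$ there are at most $t\log n$ possible values of $s$. The terms with $s\le\sqrt n$ therefore sum to at most $\sum_{t\ge1}t\log n\,(16d^2/\log^2n)^t=o(1)$. The other terms have $t\ge\sqrt n/\log n$ and are at most $2^{-t}$ each, so their sum is also $o(1)$. □

**Lemma 3.3 (Growth)** *There is a constant $\alpha\in(0,1)$ such that the following holds in every $d$-regular multigraph $H$ with the property of Lemma 3.2. Let $m$ be large, and let $A,S$ be disjoint sets with $4|S|\le|A|\le2N(m)$. Let $A_t$ be the set of nodes within distance $t$ of $A$ in $H-S$. Then for all integers $0\le t\le2m/3$,*
$$e(A_t\cup S)\le(1+5/m)\,|A_t\cup S|\qquad\text{and}\qquad|A_t|\ge\alpha b^t|A|.$$

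**Proof.** We have $|A_t\cup S|\le7b^tN(m)\le N(m/4)$. By Lemma 3.2, every $X\subseteq A_t\cup S$ has $e(X)\le(1+5/m)|X|$. This includes the first claim.

The number of edges that meet $A_{t-1}$ is $d|A_{t-1}|-e(A_{t-1})\ge(b-5/m)|A_{t-1}|$, and they all lie inside $A_t\cup S$. With $\beta:=b(1-10/m)\ge3/2$, this gives $|A_t|+|S|\ge\beta|A_{t-1}|$. Hence
$$|A_t|-2|S|\ \ge\ \beta\,(|A_{t-1}|-2|S|).$$
By induction, $|A_t|\ge\beta^t|A|/2\ge\mathrm e^{-20}b^t|A|/2$. □

**Lemma 3.4 (Short connections)** *A.a.s. the following holds for all large integers $m\le\frac12\log n$. If $A,B,S$ are pairwise disjoint, $|A|,|B|\ge N(m)$ and $|S|\le N(m)/4$, then $H-S$ contains a path from $A$ to $B$ of length at most $m+3\log m$.*

**Proof.** We work in the pairing model and may assume $|A|=|B|=a:=\lceil N(m)\rceil$. There are at most $(\mathrm en/a)^{3a}=\exp(\mathcal O(am))$ triples $(A,B,S)$. Fix one and put $t:=\lceil m/2+\log m\rceil$, so that $2t+1\le m+3\log m$. By breadth-first search, reveal the partners of all points of $A_{t-1}\cup B_{t-1}$. This determines $A_t$ and $B_t$.

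Suppose that the property of Lemma 3.2 holds and that the desired path does not exist. Then $A_t$ and $B_t$ are disjoint, and every revealed edge that meets $A_t$ lies inside $A_t\cup S$. By Lemma 3.3, there are at most $\frac54|A_t|$ such edges. So $A_t$ has at least $|A_t|/2\ge x:=\alpha b^ta/2$ unrevealed points, and the same holds for $B_t$. Moreover, no edge joins $A_t$ to $B_t$.

Given any outcome of the search that leaves this many points in two disjoint sets $A_t,B_t$, the remaining pairing is uniform. The probability that it does not join the two sets is at most
$$\big(1-x/(dn)\big)^{x/2}\le\exp\big(-x^2/(2dn)\big)=\exp(-\Omega(am^2)).$$
Since $m$ is large and $a\ge\sqrt n$, a union bound over all triples and all $m$ completes the proof. □

From now on, $H$ is a fixed $d$-regular graph with expansion and with the properties of Lemmas 3.2–3.4. The next lemma shows that many disjoint walks, when extended at both ends, cannot all collide much before they reach length $m$.

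**Lemma 3.5 (Long walks)** *Let $m$ be large, $N(m)\ge m^3$, and $Z\subseteq V$ with $|Z|\le N(m)/m^3$. Let $\mathcal W$ be a family of walks in $H$, each visiting at most $2m$ nodes, such that:*

*(i) $\mathcal W$ contains at least $N(m)$ disjoint walks.*

*(ii) Every walk in $\mathcal W$ that avoids $Z$ and has length less than $m$ extends to a walk in $\mathcal W$ by an edge at its first node, and also by a different edge at its last node.*

*Then $\mathcal W$ contains at least $N(m)/m^3$ disjoint walks of length at least $m-5\log m$.*

**Proof.** Start with $X:=Z$ and perform $r:=\lfloor N(m)/(4m)\rfloor$ rounds. In each round, pick a walk from (i) that avoids $X$. Extend it as long as its length is below $m-5\log m$ and one of the two extensions in (ii) avoids $X$. Then add its nodes to $X$. At all times $|X|\le|Z|+2mr<N(m)$, so there is always a walk to pick.

Call a finished walk *long* if its length is at least $m-5\log m$, and *stuck* otherwise. Put $m':=m-4\log m\ge m/2$. The nodes of a walk induce a connected graph, so adding a long walk lowers $e(X)-|X|$ by at most one. A stuck walk has at most $m'-1$ nodes and two different edges into the previous set $X$. Adding it raises $e(X)-|X|$ by at least one.

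If $x$ walks are long, then Lemma 3.2 for the final set $X$ gives
$$r-2x-|Z|\ \le\ \frac{|Z|+r(m'-1)+2mx}{m'}.$$
Hence $r/m\le2|Z|+6x$. Since $r\ge N(m)/(5m)$ and $m$ is large, we get $x\ge N(m)/m^3$. □

## 3.2 Social Cost Upper Bound

Fix a MAX-equilibrium $T$. For large real $m$, let $w(m)$ be the largest integer $w$ such that there are at least $N(m)$ disjoint pairs of nodes at distance at least $w$ in $T$. The function $w$ is nondecreasing. By Theorem 2.1,
$$1\le w(m)\le\operatorname{diam}(T)=\mathcal O(\log^2n). \tag{5}$$

**Lemma 3.6** *Suppose that a tree contains $N$ disjoint pairs of nodes at distance at least $w\ge1$. Then it has node sets $A,B$, each of size at least $N/4$, such that every node of $A$ has distance at least $w$ from every node of $B$.*

**Proof.** Regard the edges as unit segments, and consider the midpoints of the $N$ paths that join the pairs. Let $o$ be a weighted centroid of these midpoints. Thus, after removing $o$, each component contains at most $N/2$ of them, counted with multiplicity. Call a node *far* if its distance from $o$ is at least $w/2$.

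A pair with midpoint $o$ consists of far nodes in two different components. Any other pair has a far node in the component of its midpoint. So there are at least $N$ far nodes, and at least $N/2$ of them lie outside any given component.

If some component has at least $N/4$ far nodes, let $A$ consist of these. Otherwise add the far nodes of one component after another to $A$ until $|A|\ge N/4$, at which time $|A|<N/2$. In both cases let $B$ consist of the remaining far nodes. □

**Lemma 3.7 (Stretching)** *Let $m\le\frac14\log n$ be a large integer and $\ell:=\lceil m+4\log m\rceil$. For every integer $1\le j\le m/4$,*
$$w(m+j+11\log m)\ \ge\ w(m)+2j\Big(\frac{w(m)}\ell-5m\Big).$$

**Proof.** Put $w:=w(m)$ and $\tau:=w/\ell-\ell$. If $\tau<2m+3$, the bracket is negative and the claim follows from monotonicity. So let $\tau\ge2m+3$. The *span* of a walk in $H$ is the distance in $T$ between its ends.

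*Connecting.* Lemma 3.6 gives sets $A,B$ of size at least $N(m)/4\ge2N(m+3)$. Apply Lemma 3.4 with parameter $m+3$ repeatedly to $A\setminus S$, $B\setminus S$ and $S$, where $S$ is the set of nodes on the paths found so far. This is possible while $|S|\le N(m+3)/4$. With $m_1:=m+2\log m$, we obtain at least $N(m+3)/(4\ell+4)\ge N(m_1)$ disjoint paths. Each has length at most $\ell$ and span at least $w$.

*Trimming.* Treat each path as follows. If $t$ of its nodes have been deleted so far and one of its ends has cost at most $\tau+t$, delete that end. This lowers the span by at most $\tau+t$. After $t\le\ell$ deletions, the span is at least
$$w-\sum_{i=0}^{t-1}(\tau+i)\ >\ w-\ell(\tau+\ell)=0.$$
So the process stops before the path becomes a single node. If it stops after $t$ deletions, the trimmed path has length at most $\ell-t$, and both its ends have cost greater than $\tau+t$.

*Extending.* An *escape step* appends to one end $v$ of a walk the node $v'$ of Lemma 2.3, with $o$ being the other end. Let $\mathcal W$ consist of all walks of length at most $\ell+2j$ that arise from a trimmed path by escape steps. Note that $\ell+2j+1\le2m$.

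Number the escape steps by $i=0,1,\dots$. Whichever ends are used, step $i$ raises the span by at least $\tau+t-i-3\ge0$. A walk in $\mathcal W$ of length exactly $\ell+2j$ has undergone at least $t+2j$ steps. Its span is therefore at least
$$w-\sum_{i=0}^{t-1}(\tau+i)+\sum_{i=0}^{t+2j-1}(\tau+t-i-3)\ \ge\ w-2t+2j(\tau-2j-2)\ \ge\ w+2j\Big(\frac w\ell-5m\Big). \tag{6}$$

*Counting.* All spans in $\mathcal W$ are positive, so an escape step never moves one end onto the other. Hence the escape steps at the two ends of a walk use different edges. Lemma 3.5, with parameter $m_1$ and $Z=\emptyset$, gives at least $N(m_1)/m_1^3$ disjoint walks in $\mathcal W$ of length at least $m-5\log m$.

Extend each of them to length $\ell+2j$, alternating between the ends. Each end moves by at most $j':=j+5\log m$ steps in $H$. The old ends were distinct, so every node is an end of at most $3b^{j'}$ extended walks. We can thus greedily select at least
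$$\frac{N(m_1)}{6\,m_1^3\,b^{j'}}\ \ge\ N(m+j+11\log m)$$
walks whose pairs of ends are disjoint. The claim follows from (6). □

**Lemma 3.8** *Every MAX-equilibrium has social cost $\mathcal O(n\log\log n)$.*

**Proof.** Put $w_k:=w(k^2)$ and $K:=\lfloor\frac12\sqrt{\log n}\rfloor$, and let $k_0$ be a large constant. For $k_0\le k\le K$, apply Lemma 3.7 with $m=k^2$ and $j=2k-\lceil22\log k\rceil$. This gives
$$w_{k+1}\ \ge\ \Big(1+\frac4k-\mathcal O\Big(\frac{\log k}{k^2}\Big)\Big)w_k-20k^3.$$
For $x_k:=w_k/k^4$ it follows that
$$x_k\ \le\ \Big(1+\mathcal O\Big(\frac{\log k}{k^2}\Big)\Big)\Big(x_{k+1}+\frac{20}k\Big).$$
By (5), we have $x_k=\mathcal O(1)$ for $k\ge K$. Since $\sum_k(\log k)/k^2$ converges, we get $w_k=\mathcal O(k^4\log\log n)$ for all $k\ge k_0$.

Among the edges of $H$ whose ends have distance greater than $w_k$ in $T$, a maximal matching has fewer than $N(k^2)$ edges. Every node of cost greater than $w_k$ is matched or is an interest of a matched node. So there are at most $2(d+1)N(k^2)$ such nodes. As $w_k=\operatorname{diam}(T)$ once $N(k^2)\le1$, we conclude that
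$$c(T)\ \le\ n\,w_{k_0}+\sum_{k\ge k_0}2(d+1)\,n\,b^{-k^2}w_{k+1}\ =\ \mathcal O(n\log\log n).\qquad\square$$

## 3.3 The Social Cost Upper Bound is Tight

We construct an admissible function whose average difference along the edges of $H$ is $\Omega(\log\log n)$. In Section 2.2, a node aimed at the exact midpoint of its extreme interests. We now bias this rule, so that steps are longer near the median value and shorter far from it. The bias is small enough for Lemma 2.6 to apply.

Take $R=\lfloor\frac12\log n\rfloor$, $L=\lfloor R^2/10^4\rfloor$ and anchors at pairwise distance at least $R$, as in the proof of Theorem 2.4. Let $Z$ be the set of nodes within distance $R/60$ of an anchor. Then
$$|Z|\le3Ln^{1/120}\le n^{1/100},\qquad\text{and}\qquad q(r)\ge L\ \text{ for }r>R/60. \tag{7}$$
We fix the constants $\kappa:=10^{-6}$ and $\varepsilon:=\kappa/100$.

**Definition 3.9 (Step maps)** *Let $\rho:[0,\infty)\to[0,\infty)$ be the continuous function that, for every integer $i\ge0$, equals $i$ on $[i,i+\frac12]$ and is linear on $[i+\frac12,i+1]$. For $\eta\in[0,1]$ put $\rho_\eta(t):=(1-\eta)\rho(t)+\eta t$. For $\sigma\ge0$ and $y\in\mathbb R$ define*
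$$\psi_\sigma(y):=\max\Big\{\sigma-\frac{\varepsilon|y|}{\sigma+1},\ \frac\sigma2\Big\},\qquad U_\sigma(y):=y+\rho_\eta(\psi_\sigma(y)).$$

The flat pieces of $\rho$ will give condition (b) of Definition 2.5. The parameter $\eta$ only serves to make the maps strictly monotone in $\sigma$. We fix $\eta>0$ for now, and none of our estimates will depend on it.

The function $\rho_\eta$ is strictly increasing and 2-Lipschitz, and $\psi_\sigma$ is $\varepsilon$-Lipschitz in $y$. Hence $U_\sigma(y)$ is continuous and strictly increasing in both $\sigma$ and $y$. Moreover $U_0(y)=y$ and
$$\frac\sigma2-\frac12\ \le\ \psi_\sigma(y)-\frac12\ \le\ U_\sigma(y)-y\ \le\ \psi_\sigma(y)\ \le\ \sigma. \tag{8}$$
So for $x\le y$ there is a unique $\sigma\ge0$ with $U_\sigma(U_\sigma(x))=y$. It is at most $y-x+1$ and depends continuously on $(x,y)$.

Given $f\in[1,L]^V$, let $z$ be its $\lceil n/2\rceil$-th smallest value, and put $\varphi:=f-z$. Define $\sigma_v$ and $\mu_v$ by
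$$\mu_v=U_{\sigma_v}(\varphi^-(v)),\qquad\varphi^+(v)=U_{\sigma_v}(\mu_v). \tag{9}$$
Map $f$ to the function whose value at $v$ is the point of $[g(v),h(v)]$ closest to $z+\mu_v$. This is a continuous map of $[1,L]^V$ to itself. From now on, $f$ denotes a fixed point, which exists by Brouwer's theorem.

We call $v$ *raised* if $\varphi(v)>\mu_v$ and *lowered* if $\varphi(v)<\mu_v$. Since $1\le z+\mu_v\le L$, a raised node has $f(v)=g(v)>1$, and a lowered node has $f(v)=h(v)<L$. By (7), all such nodes lie in $Z$.

For $\sigma>0$, an edge of $H$ directed from $u$ to $v$ is *$\sigma$-steep* if $\varphi(v)\ge U_\sigma(\varphi(u))$. A walk is $\sigma$-steep if it has at least one edge and all its edges are $\sigma$-steep. The function $\varphi$ strictly increases along such a walk.

**Lemma 3.10 (Steep edges continue)** *Let $(u,v)$ be $\sigma$-steep. If $v$ is not raised, then a $\sigma$-steep edge leaves $v$. If $u$ is not lowered, then a $\sigma$-steep edge enters $u$.*

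**Proof.** If $v$ is not raised, then $\mu_v\ge\varphi(v)\ge U_\sigma(\varphi^-(v))$, so $\sigma_v\ge\sigma$ by (9). Hence $\varphi^+(v)=U_{\sigma_v}(\mu_v)\ge U_\sigma(\varphi(v))$.

If $u$ is not lowered, then $\varphi^+(u)\ge\varphi(v)\ge U_\sigma(\mu_u)$, so $\sigma_u\ge\sigma$. Hence $\varphi(u)\ge\mu_u\ge U_\sigma(\varphi^-(u))$. □

Let $y_k$ be the $\lceil N(k^2)\rceil$-th largest value of $|\varphi|$. Thus at least $N(k^2)$ nodes have $|\varphi|\ge y_k$, and fewer than $N(k^2)$ nodes have $|\varphi|>y_k$. The sequence $(y_k)$ is nondecreasing and bounded by $L$. We call an index $k$ *good* if
$$(k+1)^2\le0.99\log n,\qquad y_k\ge\kappa k^4,\qquad y_{k+1}\le(1+1000/k)\,y_k.$$

**Lemma 3.11** *There is a good index $K$ with $K^2\ge0.98\log n$.*

**Proof.** Put $\sigma:=4L/R+1$. We first show that no edge is $\sigma$-steep. Otherwise take a maximal $\sigma$-steep walk. By Lemma 3.10, it leads from a lowered node $u$ to a raised node $v$. By (7), there are anchors $s_i$ and $s_j$, within distance $R/60$ of $u$ and $v$ respectively, such that $i\le f(u)<f(v)\le j$. These anchors are different, so the walk has at least $R/2$ edges. By (8), each edge raises $f$ by at least $2L/R$. The total rise is at least $L$, which is impossible.

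It follows that $f$ changes by at most $\sigma\le5L/R$ along every edge. So $f\ge3L/4$ within distance $R/20$ of $s_L$, and $f\le1+L/4$ within distance $R/20$ of $s_1$. On one of these two balls, $|\varphi|\ge L/5$ everywhere. By Lemma 3.3 with $m=\log n$ and $S=\emptyset$, both balls have at least $n^{1/50}$ nodes. Hence
$$y_k\ge L/5\ge\kappa\log^2n\qquad\text{whenever }k^2\ge0.98\log n.$$
At least $\sqrt{\log n}/200$ integers $k$ satisfy $0.98\log n\le k^2<(k+1)^2\le0.99\log n$. Their increments $y_{k+1}-y_k$ sum to at most $L$. So one of them, $K$, has $y_{K+1}-y_K\le200L/\sqrt{\log n}\le1000\,y_K/K$. □

The next lemma is the counterpart of Lemma 3.7. Its last term is the gain that results from the bias.

**Lemma 3.12 (Gain per scale)** *There is a constant $C$ such that every large good index $k$ satisfies*
$$y_{k-1}\ \ge\ \Big(1-\frac4k-\frac C{k^2}\Big)y_k+0.06\,\varepsilon k^3.$$

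**Proof.** Put
$$m:=k^2,\quad Y:=y_{k+1},\quad\ell:=m-6\log m,\quad\nu:=2Y/\ell,\quad\theta:=\varepsilon m,\quad\sigma:=\nu+0.45\,\theta.$$
Since $k$ is good, $\nu\ge2\kappa m=200\,\theta$. For large $k$ this implies
$$\frac{\varepsilon Y}{\sigma+1}=\frac{\varepsilon\ell}2\cdot\frac\nu{\sigma+1}\ \in\ [0.49\,\theta,\ 0.5\,\theta].$$
As $\theta$ is large, (8) now yields
$$U_\sigma(y)-y\ \ \begin{cases}\ \ge\nu-0.06\,\theta&\text{if }|y|\le Y,\\ \ \ge\nu+0.19\,\theta&\text{if }|y|\le Y/2,\\ \ \le\nu-0.03\,\theta&\text{if }|y|\ge0.98\,Y.\end{cases} \tag{10}$$

*Few nodes lie on steep edges.* Consider a $\sigma$-steep walk on which $|\varphi|\le Y$. Count separately the steps that start in $[-Y,-Y/2)$, in $[-Y/2,Y/2]$ and in $(Y/2,Y]$. By (10), the length of the walk is at most
$$\frac Y{\nu-0.06\,\theta}+\frac Y{\nu+0.19\,\theta}+3\ \le\ \frac{2Y}\nu+3\ =\ \ell+3, \tag{11}$$
where the inequality uses $\theta\le\nu/200$.

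Let $S$ be the set of all ends of $\sigma$-steep edges. We claim that $|S|\le N(m)/8$. Otherwise a maximal matching of $\sigma$-steep edges has size at least $|S|/(2d+2)\ge N(m_1)$, where $m_1:=m+\log m$. We have
$$N(m_1)/m_1^3\ \ge\ N((k+1)^2)\ \ge\ n^{1/100}\ \ge\ |Z|.$$
By Lemma 3.10, we can apply Lemma 3.5 with parameter $m_1$ to the family of $\sigma$-steep walks with at most $2m_1$ nodes. We obtain at least $N((k+1)^2)$ disjoint $\sigma$-steep walks of length at least $m-5\log m>\ell+3$. By (11), each of them contains a node with $|\varphi|>y_{k+1}$. This contradicts the definition of $y_{k+1}$ and proves the claim.

*Large values spread.* By the claim, there is a set $A$ of $\lceil N(m)/2\rceil$ nodes outside $S$ with $|\varphi|\ge y_k$, and $4|S|\le|A|$. Put $j:=2k+\lceil\log(2/\alpha)\rceil$. By Lemma 3.3, at least $\alpha b^jN(m)/2\ge N((k-1)^2)$ nodes can be reached from $A$ by paths of length at most $j$ in $H-S$.

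No edge of such a path is $\sigma$-steep in either direction, so each edge changes $\varphi$ by at most $\sigma\le2\nu$. Since $k$ is good and large, all nodes on the path satisfy
$$|\varphi|\ \ge\ y_k-2j\nu\ =\ (1-\mathcal O(1/k))\,Y\ \ge\ 0.98\,Y.$$
By the third case of (10), each edge in fact changes $\varphi$ by at most $\nu-0.03\,\theta$. Therefore
$$y_{k-1}\ \ge\ y_k-j\nu+0.03\,j\theta.$$
Finally, $j\nu=(4/k+\mathcal O(1/k^2))\,y_k$ because $k$ is good, and $j\theta\ge2\varepsilon k^3$. □

**Lemma 3.13** *There is a MAX-equilibrium with social cost $\Omega(n\log\log n)$.*

**Proof.** Put $x_k:=y_k/k^4$. For a large good index $k$, Lemma 3.12 and $(k/(k-1))^4\ge1+4/k$ give
$$x_{k-1}\ \ge\ \Big(1-\frac{C'}{k^2}\Big)x_k+\frac{0.06\,\varepsilon}k \tag{12}$$
with a constant $C'$. For large $k$, this and $x_k\ge\kappa$ imply $x_{k-1}\ge\kappa$. Lemma 3.12 also gives $y_{k-1}\ge(1-5/k)\,y_k$. So $k-1$ is good as well.

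Starting from the index $K$ of Lemma 3.11, we can thus apply (12) down to a constant $k_0$. The product of the factors $1-C'/k^2$ is bounded away from zero. Hence
$$y_{k_0}=\Omega\Big(\sum_{k_0<k\le K}\frac1k\Big)=\Omega(\log\log n).$$

At least $N(k_0^2)/2=\Omega(n)$ nodes have $\varphi\ge y_{k_0}$, or that many have $\varphi\le-y_{k_0}$. The two cases are symmetric, so assume the first. Since $z$ is a median, for each $t\in(0,y_{k_0})$ the set $\{\varphi>t\}$ has at least $N(k_0^2)/2$ and at most $n/2$ nodes. By expansion, $\Omega(n)$ edges leave it. Integrating over $t$ gives
$$\sum_{\{u,v\}\in I}|f(u)-f(v)|=\Omega(n\log\log n), \tag{13}$$
uniformly in $\eta>0$.

Now keep $H$ fixed and let $\eta\to0$ along a sequence on which the bounded quantities $f$ and $(\sigma_v)_{v\in V}$ converge. By continuity, the limit satisfies (13) and satisfies (9) with $\eta=0$. It also satisfies condition (a) of Definition 2.5 with $\mu(v):=z+\mu_v$.

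By (9), the two numbers in condition (b) are $\rho(\psi_{\sigma_v}(\varphi^-(v)))$ and $\rho(\psi_{\sigma_v}(\mu_v))$. By (8), the two arguments of $\rho$ differ by at most $\varepsilon\sigma_v/(\sigma_v+1)<\frac12$. But $\rho(t)<i<\rho(t')$ for an integer $i$ requires $t<i$ and $t'>i+\frac12$. So (b) holds, and the limit is admissible. Lemma 2.6 yields a MAX-equilibrium $T$ with
$$c(T)\ \ge\ \frac2d\sum_{\{u,v\}\in I}|f(u)-f(v)|-n\ =\ \Omega(n\log\log n).\qquad\square$$

**Theorem 3.1 (Restated)** *Fix $d\ge3$, and let $H$ be a uniformly random $d$-regular graph on $n$ nodes, with $dn$ even. Then a.a.s. $\mathrm{PoA}(H)=\Theta(\log\log n)$ and $W(H)=\Theta(\log n)$.*

**Proof.** The properties of Section 3.1 hold a.a.s. The social optimum lies between $n$ and $2n$, so Lemmas 3.8 and 3.13 give the price of anarchy. Since $H$ is connected and has diameter $\mathcal O(\log n)$, Theorems 2.1 and 2.4 give the order of $W(H)$. □

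# 4 Further Structural Properties of Equilibria

We return to arbitrary, possibly disconnected, interest graphs. A set of nodes is *dominating* if every node belongs to it or has an interest in it. Let $\gamma$ be the smallest size of such a set. Every maximum independent set is dominating, so $\gamma\le M$.

**Theorem 4.1** *Every MAX-equilibrium has diameter less than $9\gamma$. Consequently,*
$$W(H)\le3+\sqrt{18\gamma}=\mathcal O(\sqrt M).$$

**Proof.** Let $P=p_0,\dots,p_\ell$ be a longest path in a MAX-equilibrium $T$. For a node $x$, let $p_{\pi(x)}$ be the closest node of $P$, and call $d_T(x,p_{\pi(x)})$ the *depth* of $x$. We claim that for every $i\in\{0,\dots,\ell\}$ there is a node $v$ with $|\pi(v)-i|\le1$ and $c(v)\le3$. By Lemma 2.2, it suffices that no neighbor of $v$ in $T$ starts two edge-disjoint paths of length two that avoid $v$.

Consider a deepest node $x$ among those with $|\pi(x)-i|\le1$. If its depth is at least two, let $v:=x$. Then $v$ is a leaf, and every path of length two from its neighbor must begin with the edge towards $P$.

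Otherwise let $v:=p_i$. Its neighbors outside $P$ are leaves. A path of length two from $p_{i\pm1}$ that avoids $v$ must begin with the edge to $p_{i\pm2}$. This proves the claim.

A dominating set contains $v$ or one of its interests, and therefore a node $u$ with $|\pi(u)-i|\le4$. Each node $u$ serves at most nine indices $i$, so $\ell+1\le9\gamma$. Inequality (1) does not use the connectivity of $H$. For a largest private cost $D\ge3$, it gives $(D-3)^2\le2\ell\le18\gamma$. □

The bound is tight up to a constant factor. A cycle has $\gamma=\Theta(n)$ and $M=\Theta(n)$, and it has $W=\Omega(\sqrt n)$ by [7] or by Theorem 2.4.

**Remark 4.2** *The theorems of Sections 2 and 3 also hold if players may perform only one swap at a time.* The equilibria we constructed remain equilibria, and the upper bounds use stability only through Lemma 2.3. If the farthest interests of $v$ lie in one component of $T-v$, the proof of Lemma 2.2 uses a single swap. Otherwise one of them lies in a component not containing $o$ and can serve as $v'$.

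# 5 Outlook and Future Work

We determined the orders of the price of anarchy and of the worst private cost on trees for random regular interests of fixed degree. The results are asymptotic, and we did not optimize the constants. It remains open how the price of anarchy behaves when the degree grows with $n$, or when the degrees are heavy-tailed. Our proof uses that balls in the interest graph grow at one common rate.

For connected interest graphs, Corollary 2.7 characterizes the classes with bounded private costs. We have no such characterization for the price of anarchy, and Theorem 3.1 shows that the two quantities can differ exponentially. A first question is which values the price of anarchy can take on bounded-degree expanders.

Finally, our expensive equilibria come from a fixed point theorem. It would be interesting to know whether improving swaps, started from a random tree, can reach equilibria of comparable cost.
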